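\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,bm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assumption*}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\expit}{\operatorname{expit}}

\begin{document}
\title{Instrument-Free and Minimax Optimal Imputation in Nonignorable Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an entry of a matrix is observed with probability $a_{ij}\pi(X_{ij})$, where the exposure $a_{ij}$ and the selection function $\pi$ are unknown. Pairwise likelihood methods can rank the entries of a rank-$d$ semiparametric exponential family matrix, but they cannot recover the entry means. We show that the means can be recovered without an instrument or a validation sample if the exposure has bounded rank $r$, even when it depends on the same latent factors as the outcomes. For ratings and every fixed $r$, a polynomial-time estimator attains the minimax rate of the missing completely at random problem and estimates $\pi$, up to scale, at the parametric rate. For general bounded outcomes there are two sharp thresholds. The minimax risk decays polynomially when $r\le d$, decays logarithmically when $d<r\le d(d+1)/2$, and stays bounded away from zero for larger $r$. The proofs rest on a rigidity theorem: a function of an inner product that is a quotient of two finite-rank kernels is rational.
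\end{abstract}

\noindent{\it Keywords:} missing not at random, latent confounding, identification, minimax rate, semiparametric generalized linear model

\section{Introduction}

Matrix completion predicts the entries of a large table, such as the ratings of items by users, from a small observed part. If a random fraction $\rho$ of an $n_1\times n_2$ matrix of bounded rank is observed with noise, the best mean squared error has order $1/(\rho n)$, where $n=n_1\wedge n_2$; see \citet{NW} and \citet{Klopp}. Real observation patterns are informative, for two different reasons.

The first reason is \emph{exposure}: users meet items according to latent features that also determine their preferences. \citet{MaChen}, \citet{Mao}, \citet{Jedra} and \citet{Chen} describe exposure by low-rank models. \citet{Agarwal} allow general patterns driven by latent factors, and \citet{BC} let the observation probability be an unknown function of the entry mean. In these models an observed entry remains unbiased for its own mean.

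The second reason is \emph{selection}: whether a user reports a value depends on that value. Each observed entry is then biased. \citet{Marlin} and \citet{HL} fit parametric models of selection. \citet{Schnabel} estimate it from an additional sample that is missing completely at random (MCAR), \citet{Jin} use observed instruments, and \citet{Sportisse} use a Gaussian linear model in which some columns are free of selection.

The closest work is that of \citet{Li} and \citet{Source}. The latter paper combines the two effects in the mechanism $\Pp(W_{ij}=1\mid X_{ij})=a_{ij}\pi(X_{ij})$, and takes $X_{ij}$ from an exponential family with unknown base measure and low-rank natural parameter $\bm M$. A pairwise likelihood removes all nuisance components and estimates $\bm M$, up to a shift, at nearly the minimax rate. This orders the entries. It does not give the expected rating of any item, because the base measure has been removed together with $\pi$. For unrestricted $a_{ij}$ nothing more is possible: the model with base measure reweighted by $\pi$, no selection, and exposure $\Pp(W_{ij}=1)$ produces the same data.

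We determine when the means $\mu_{ij}=\E X_{ij}$ can be recovered if the exposure has rank at most $r$. No exclusion restriction is imposed, and $r$ may exceed the rank $d$ of $\bm M$. There are three main results. (i) The full data law is identified for discrete outcomes whatever $r$ is, and for general outcomes exactly when $r\le d(d+1)/2$. (ii) For ratings, the means can be estimated in polynomial time at the MCAR rate, with no logarithmic loss, and $\pi$ at the rate $N^{-1/2}$, where $N=\rho n_1n_2$. (iii) For general bounded outcomes, the minimax risk has the following phases, displayed for $\log N\asymp\log(\rho n)$.

\begin{center}
\begin{tabular}{lll}
\hline
Outcomes & Exposure rank & Minimax mean squared error\\
\hline
Ratings & every $r$ & $\asymp 1/(\rho n)$\\
General & $r\le (d+1)/2$ & $\asymp 1/(\rho n)$\\
General & $(d+1)/2<r\le d$ & between $1/(\rho n)$ and $(\rho n)^{-c}$ in order\\
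General & $d<r\le d(d+1)/2$ & $\asymp(\log\log N/\log N)^2$\\
General & $r>d(d+1)/2$ & $\asymp 1$\\
\hline
\end{tabular}
\end{center}

The method looks for a weight function $w$ under which the weighted mask $W_{ij}w(X_{ij})$ has low rank in expectation. The inverse weighting identity behind it is familiar from instrumental approaches to nonresponse \citep{DH,WSK}. Here the variable that plays the part of the instrument is latent and may affect missingness directly, so the difficulty is to show that a wrong weight cannot also give low rank. Our rank bound for this purpose is related to the lemma of \citet{Huang} and its extensions by \citet{DL} and \citet{AL}, which concern multiples of a given Hermitian form. Kernels of finite rank were studied in complex geometry by \citet{Umehara}.

Section~\ref{sec:model} describes the model and the estimator, and Section~\ref{sec:theory} states the guarantees. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes. The Supplement Material, included below, contains the proofs.

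\textbf{Notation.} We write $\|\cdot\|$, $\|\cdot\|_\star$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, nuclear, Frobenius and entrywise norms, and $\sigma_l$ for the $l$-th singular value. The max norm $\|\bm D\|_{\max}$ is the least value of $\max_i|\alpha_i|\max_j|\beta_j|$ over factorizations $D_{ij}=\ip{\alpha_i}{\beta_j}$. The closed unit ball of $\R^d$ is $\Ball$, and $\bm e_1,\dots,\bm e_d$ is the standard basis. We put
\[
\bar n=n_1\vee n_2,\qquad \epsilon=(\rho n)^{-1/2},\qquad \Lambda(x)=\log\log x/\log x .
\]
Positive constants $c,C$ depend only on $d,r$ and on the quantities $B,\kappa,\mathcal X$ introduced below.

\section{Selection with Low-Rank Exposure and Mean Estimation}\label{sec:model}

\subsection{The Observation Model}

We observe $W_{ij}\in\{0,1\}$, and we observe $X_{ij}$ on the set $\Omega$ of cells with $W_{ij}=1$. Let $m_{ij}=\ip{u_i}{v_j}$ for latent factors $u_i,v_j\in\R^d$. Given the factors and an exposure matrix $\bm A$, the pairs $(X_{ij},W_{ij})$ are independent, with
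\begin{equation}\label{eq:model}
X_{ij}\sim P_{ij}(dx)=\frac{e^{xm_{ij}}F(dx)}{Z(m_{ij})},\qquad
\Pp(W_{ij}=1\mid X_{ij})=\rho A_{ij}\pi(X_{ij}).
\end{equation}
Here $F$ is a probability measure and $Z(m)=\int e^{xm}F(dx)$. This is the model of \citet{Source} with $a_{ij}=\rho A_{ij}$. The factors, $\bm A$, $F$ and $\pi$ are unknown. The sparsity level $\rho\in(0,1]$ and the constants in the assumptions are treated as known for tuning. The target is the matrix $\bm\mu$ with entries $\mu_{ij}=Z'(m_{ij})/Z(m_{ij})$.

For a function $g$, put $Z_g(m)=\int g(x)e^{xm}F(dx)$ and $h_g=Z_g/Z$. For a positive weight $w$ and $g=w\pi$,
\begin{equation}\label{eq:key}
\E[W_{ij}w(X_{ij})]=\rho A_{ij}h_g(m_{ij}),\qquad
\frac{Z_g'}{Z_g}=\frac{Z'}{Z}+\frac{h_g'}{h_g}.
\end{equation}
The correct weight $w=1/\pi$ gives $h_g\equiv1$. Any other weight distorts the exposure by the factor $h_g(m_{ij})$ and biases the reweighted mean by $h_g'/h_g$.

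Fix $B\ge4$ and $0<\kappa\le1/10$. The rates of convergence use the following conditions.

\begin{assumption*}\leavevmode
\begin{itemize}
\item[(a)] The $u_i$ and the $v_j$ form two independent i.i.d.\ samples. Each of the two laws is supported in $B\Ball$ and is at least $\kappa$ times the uniform law on $\Ball$.
\item[(b)] The matrix $\bm A$ has rank at most $r$ and entries in $[\kappa,1]$. It may depend on the factors in any way.
\item[(c)] The law $F$ is supported in $[-B,B]$ and has variance at least $\kappa$, and $\kappa\le\pi\le1$.
\item[(d)] (Ratings.) The law $F$ is supported on a known finite set $\mathcal X$, and gives mass at least $\kappa$ to each of its points.
\end{itemize}
\end{assumption*}

No smoothness is asked of $F$ or $\pi$. The case $r=1$ is the product of user activity and item popularity. Larger $r$ covers exposure driven by the preference factors, including polynomials in $m_{ij}$. Assumption (d) is used only where stated, and the constants are then taken so that some $F$ satisfies (c) and (d).

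\subsection{The Proposed Estimator}

We begin with the pairwise likelihood of \citet{LQ}, which \citet{Li} and \citet{Source} applied to matrices:
\[
\mathcal L(\bm M)=\frac1{2|\Omega|}\sum_{\omega,\omega'\in\Omega}\log\bigl(1+e^{-(X_\omega-X_{\omega'})(m_\omega-m_{\omega'})}\bigr).
\]
With $\lambda=C_1\sqrt{\rho\bar n}$, the pilot estimator is
\begin{equation}\label{eq:pilot}
\hat{\bm M}\in\arg\min\Bigl\{\mathcal L(\bm M)+\lambda\|\bm M\|_\star:\ \sum_{i,j}m_{ij}=0,\ \|\bm M\|_{\max}\le2B^2\Bigr\}.
\end{equation}
A weight $w$ converts the pilot into imputed means:
\begin{equation}\label{eq:impute}
\hat\mu_{ij}(w)=\frac{\sum_{\omega\in\Omega}X_\omega w(X_\omega)\exp\{X_\omega(\hat m_{ij}-\hat m_\omega)\}}{\sum_{\omega\in\Omega}w(X_\omega)\exp\{X_\omega(\hat m_{ij}-\hat m_\omega)\}} .
\end{equation}

To choose $w$, we average over similar rows and columns, in the spirit of neighborhood smoothing \citep{ZLZ}. Split the rows into halves $I_1,I_2$ and the columns into halves $I_1',I_2'$. Compute \eqref{eq:pilot} on the block $I_1\times I_2'$, and measure the distance between two rows by the root mean square difference of their fitted values. For $i\in I_1$, let $G_i$ consist of the $\lceil\theta|I_1|\rceil$ rows nearest to $i$, and call their largest distance from $i$ its radius. Scan these sets in order of increasing radius, keeping each one that is disjoint from those already kept. The kept sets are the \emph{row groups}. Form \emph{column groups} in $I_1'$ from the block $I_2\times I_1'$ in the same way. For a row group $G$ and a column group $H$, put
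\[
Y_{GH}(w)=\frac1{\rho|G||H|}\sum_{i\in G,\,j\in H}W_{ij}w(X_{ij}).
\]
The table $\bm Y(w)$ is linear in $w$ and has at most $1/\theta$ rows and columns.

\emph{Ratings.} Let $\theta$ be a small constant and $\mathcal W=[1,1/\kappa]^{\mathcal X}$. Minimizing over a grid of mesh $N^{-1/2}$ in $\mathcal W$, we set
\begin{equation}\label{eq:ratings}
\hat w\in\arg\min_w\sigma_{r+1}(\bm Y(w)),\qquad \hat\mu_{ij}=\hat\mu_{ij}(\hat w).
\end{equation}

\emph{General outcomes.} Let $\theta=\epsilon^{1/10}$ and $\delta=\epsilon^{5/4}$. Divide $[-B,B]$ into $\lceil1/\delta\rceil$ equal intervals, and let $\mathcal W$ be the corresponding step functions with values in $[1,1/\kappa]$. A grid in $\mathcal W$ is now too large, so we impose the rank constraint on $k$ columns at a time, for a constant $k\ge r$. Fix a $\delta$-net of the orthogonal projections of rank $r$ in $\R^k$. For a $k$-tuple $\bm H$ of column groups, with repetitions allowed, let $\mathcal F(\bm H)$ be the set of $w\in\mathcal W$ for which some $\Pi$ in the net satisfies
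\begin{equation}\label{eq:feasible}
\|(I-\Pi)Y_{G\bm H}(w)\|_\infty\le C_2\delta\quad\text{for every row group }G.
\end{equation}
Here $Y_{G\bm H}=(Y_{GH_1},\dots,Y_{GH_k})^\top$. The estimator is
\begin{equation}\label{eq:general}
\hat\mu_{ij}=\max_{\bm H}\ \min_{w\in\mathcal F(\bm H)}\hat\mu_{ij}(w).
\end{equation}
We will show that every set $\mathcal F(\bm H)$ contains a good weight and that one of them contains only good weights. If an empty set makes a step undefined, we return $\hat{\bm\mu}=\bm 0$ and $\hat w\equiv1$.

\subsection{Optimization Algorithm}

\begin{algorithm}[h]
\caption{Imputation by low-rank reweighting}\label{alg}
\KwData{The indicators $\bm W$ and the observed entries of $\bm X$.}
\KwIn{The parameters $\rho,r,B,\kappa,C_1,\theta$, and for general outcomes $k,C_2$.}
Solve \eqref{eq:pilot} on the whole matrix, on $I_1\times I_2'$ and on $I_2\times I_1'$\;
Form the groups and the linear map $w\mapsto\bm Y(w)$\;
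Compute \eqref{eq:ratings} for ratings and \eqref{eq:general} otherwise\;
\KwResult{The matrix $\hat{\bm\mu}$, and for ratings the weight $\hat w$.}
\end{algorithm}

For fixed constants, Algorithm~\ref{alg} runs in time polynomial in $n_1+n_2$. Problem \eqref{eq:pilot} is convex with semidefinite constraints, and the proofs tolerate an additive error of one in its objective. The grid in \eqref{eq:ratings} has $O(N^{|\mathcal X|/2})$ points. In \eqref{eq:general} there are at most $\theta^{-k}$ tuples and $(C/\delta)^{k^2}$ projections. For each such pair, \eqref{eq:feasible} defines a polytope on which \eqref{eq:impute} is a ratio of linear functions with positive denominator. Its minimization is therefore equivalent to a linear program.

\section{Statistical Guarantee}\label{sec:theory}

We first treat identification. Consider model \eqref{eq:model} for an infinite array in which the closures of $\{u_i\}$ and $\{v_j\}$ contain $\Ball$. In place of (a)--(d), assume only that $Z$ is finite on $\R$, that $\pi>0$, and that the $A_{ij}\le1$ are bounded away from zero. Gaussian and Poisson outcomes are thus included. Let $(\tilde F,\tilde\pi,\tilde{\bm A},\tilde{\bm M})$ be a second model with these three properties, where $\tilde{\bm M}$ is unrestricted.

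\begin{theorem}\label{th:id}
Suppose that the two models give the same law to the observed data. Then $\tilde P_{ij}=P_{ij}$ for all $i,j$, and $\tilde\pi/\pi$ is constant $F$-almost everywhere, in each of the following cases.
\begin{enumerate}
\item The law $F$ is discrete, and $\bm A,\tilde{\bm A}$ have finite rank.
\item The ranks of $\bm A,\tilde{\bm A}$ are at most $d(d+1)/2$.
\item Each of $\log A_{ij}$ and $\log\tilde A_{ij}$ has a representation $c_i+\Gamma_j(\xi_i)$, with $\xi_i\in[0,1]^s$ and Lipschitz functions $\Gamma_j$, where $2s<d$.
\end{enumerate}
The conclusion can fail for rank $d(d+1)/2+1$ in case 2, and for $2s\ge d$ in case 3.
\end{theorem}

Case 3 shows that identification does not depend on the linear form of the exposure. It covers logistic factor models and nonparametric latent variable models of exposure, provided that they have fewer than half as many dimensions as the preferences.

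For estimation we need a quantitative version. Enumerate the rational points of $\Ball$ as $y_1,y_2,\dots$, starting with $0,\bm e_1,\dots,\bm e_d$. A \emph{kernel} is a real function on $\Ball\times\{1,\dots,k\}$, and its rank is the dimension of the span of its $k$ columns. Call $h$ a \emph{$(k,\eta)$-quotient of ranks $(r,\tilde r)$} if there are kernels $A,\tilde A$ of ranks at most $r,\tilde r$ such that $\kappa\le A\le1$ and
\begin{equation}\label{eq:quotient}
|A(u,j)\,h(\ip u{y_j})-\tilde A(u,j)|\le\eta\qquad(u\in\Ball,\ j\le k).
\end{equation}
Write $t(g)=\sup_{|m|\le B^2}|h_g'(m)|$ and, for ratings, $\osc(g)=\max_{\mathcal X}g-\min_{\mathcal X}g$.

\begin{lemma}\label{le:stable}
There is a constant $k$ with the following property. Suppose that $F$ is supported in $[-B,B]$, that $\kappa\le g\le1/\kappa$, and that $h_g$ is a $(k,\eta)$-quotient of ranks $(r,r)$ with $\eta>0$.
\begin{enumerate}
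\item Under Assumption (d), $\osc(g)\le C\eta$.
\item If $2r\le d+1$, then $t(g)\le C_\gamma\eta^\gamma$ for every $\gamma\in(0,1)$. Here $k=d+1$ suffices.
\item If $r\le d$, then $t(g)\le C\eta^c$.
\item If $r\le d(d+1)/2$ and $\eta\le c$, then $t(g)\le C\Lambda(1/\eta)$.
\end{enumerate}
\end{lemma}

Thus no completeness condition and no lower bound on the singular values of $\bm A$ has to be assumed. In the next two theorems $k,C_1,C_2$ are sufficiently large constants, $\theta$ in \eqref{eq:ratings} is a sufficiently small constant, and
\begin{equation}\label{eq:size}
\rho n\ge C_0\log(n_1+n_2)
\end{equation}
for a sufficiently large constant $C_0$. This is the order of sample size required by \citet{Source}.

\begin{theorem}\label{th:ratings}
Let $d,r\ge1$ be arbitrary. Under Assumptions (a)--(d) and \eqref{eq:size}, the estimator \eqref{eq:ratings} satisfies
\[
\frac{\E\|\hat{\bm\mu}-\bm\mu\|_F^2}{n_1n_2}\le\frac C{\rho n},\qquad
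\E\max_{x,x'\in\mathcal X}\Bigl|\frac{\hat w(x')}{\hat w(x)}-\frac{\pi(x)}{\pi(x')}\Bigr|^2\le\frac CN .
\]
Both rates are minimax optimal. The first cannot be improved even if $F$ is known and the data are MCAR.
\end{theorem}

For ratings, therefore, unknown selection, unknown base measure and confounded exposure together cost only a constant factor. Only ratios of $\pi$ are estimated because its scale can be moved into $\bm A$. By Markov's inequality, the second bound also yields a test of the hypothesis that $\pi$ is constant, with power against departures of order $N^{-1/2}$.

For general outcomes, let $\mathfrak R=\inf_{\hat{\bm\mu}}\sup\E\|\hat{\bm\mu}-\bm\mu\|_F^2/(n_1n_2)$, with the supremum over all models satisfying (a)--(c).

\begin{theorem}\label{th:general}
Assume \eqref{eq:size}.
\begin{enumerate}
\item If $2r\le d+1$, then $c/(\rho n)\le\mathfrak R\le C/(\rho n)$.
\item If $r\le d$, then $c/(\rho n)\le\mathfrak R\le C(\rho n)^{-c}$.
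\item If $d<r\le d(d+1)/2$, then $c\Lambda(N)^2\le\mathfrak R\le C\Lambda(\rho n)^2$.
\item If $r>d(d+1)/2$, then $\mathfrak R\ge c$.
\end{enumerate}
The estimator \eqref{eq:general} attains all three upper bounds.
\end{theorem}

The bounds in part 3 match whenever $\rho n$ is at least a fixed positive power of $N$. In all four cases $\bm M$ can be estimated, up to a shift, with mean squared error of order $1/(\rho n)$; see Lemma~\ref{le:pilot}. The theorem thus separates imputation from estimation of the ranking scores. With $r=d+1$ and $d\ge2$, for example, the scores are learned at the MCAR rate, while the means are identified but cannot be learned at any polynomial rate.

\section{Analytical Examples}\label{sec:examples}

We report no simulations. The following data-generating processes (DGP) can be analyzed exactly. In each of them the factors are uniform on $\Ball$, and $\expit(x)=1/(1+e^{-x})$.

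\textbf{DGP1: binary outcomes.} Let $F$ be uniform on $\{0,1\}$. Then
\[
h_g(m)=g(0)+\{g(1)-g(0)\}\expit(m).
\]
Because $\expit$ is not rational, Lemma~\ref{le:transfer} shows that an array $A_{ij}h_g(m_{ij})$, with $\bm A$ of finite rank, has finite rank only if $g(0)=g(1)$. This determines $\pi(1)/\pi(0)$.

\textbf{DGP2: Gaussian outcomes.} Split the $d$ coordinates into two sets of size at most $\lceil d/2\rceil$, and write $m_{ij}=m^{(1)}_{ij}+m^{(2)}_{ij}$ accordingly. Take $\tilde{\bm M}=\bm M$ and
\begin{align*}
F&=\mathcal N(0,1),&\pi(x)&=\expit(x),&A_{ij}&=\exp(-m^{(1)}_{ij}-3/2),\\
\tilde F&=\mathcal N(1,1),&\tilde\pi(x)&=\expit(-x),&\tilde A_{ij}&=\exp(m^{(2)}_{ij}-1).
\end{align*}
Since $\pi/\tilde\pi=e^x$ and $e^xP_{ij}(dx)=e^{m_{ij}+1/2}\tilde P_{ij}(dx)$, the observed laws agree. The means differ by one. Hence case 3 of Theorem~\ref{th:id} fails when $2s\ge d$.

\textbf{DGP3: uniform outcomes.} Let $F$ be uniform on one full period of the cosine, centered at zero, and let $g(x)=1+\frac12\cos x$. Integration gives $h_g(m)=(1+m^2/2)/(1+m^2)$. Take $\tilde{\bm M}=\bm M$ and
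\[
\pi=\frac g2,\quad A_{ij}=\frac{1+m_{ij}^2}2,\qquad
\tilde F=gF,\quad\tilde\pi=\frac12,\quad\tilde A_{ij}=\frac{1+m_{ij}^2/2}2 .
\]
Both models satisfy (a)--(c) with $r=1+d(d+1)/2$. Their observed laws agree, since $\tilde A_{ij}=A_{ij}h_g(m_{ij})$. Their means differ by $m_{ij}/\{(1+m_{ij}^2)(1+m_{ij}^2/2)\}$, whose expected square is a positive constant. This proves the sharpness of case 2 of Theorem~\ref{th:id}, and part 4 of Theorem~\ref{th:general}.

\section{Conclusion}\label{sec:conclusion}

Low-rank exposure makes it possible to remove selection bias using the incomplete matrix alone. For ratings this is possible at the MCAR rate for every exposure rank. For general outcomes, the ranks $d$ and $d(d+1)/2$ are the exact limits of polynomial rates and of consistency.

Three questions remain. (i) We have not determined the exponent when $(d+1)/2<r\le d$. (ii) Except in part 2, the constants of Lemma~\ref{le:stable} come from compactness. The resulting tuning constants $k$ and $\theta$ are not explicit, and the theorems do not cover growing ranks. (iii) Efficient confidence intervals for $\pi$ and $\mu_{ij}$ require further work.

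\bigskip
\begin{center}{\large\bf Supplement Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}

\section{Quotients of Finite-Rank Kernels}

Let $\K$ be a field containing $\R$. A subset of $\K^d$ is Zariski dense if no nonzero polynomial vanishes on it. If a union of two sets is Zariski dense, then so is one of them. Put $b(0)=0$ and $b(q)=1+\binom{d+q-1}{q}$ for $q\ge1$. The function $b$ is nondecreasing, with $b(1)=d+1$ and $b(2)=1+d(d+1)/2$.

\begin{lemma}\label{le:algebra}
Let $h\in\K[[m]]$ with $h(0)\ne0$. Let $E,\tilde E\subset\K[[u_1,\dots,u_d]]$ be subspaces of dimensions at most $r,\tilde r$. Suppose that $h(\ip uv)E\cap\tilde E\ne\{0\}$ for a Zariski dense set of $v$. Then $h=P/Q$ for coprime polynomials with
\begin{equation}\label{eq:degree}
Q(0)=1,\qquad b(\deg Q)\le r,\qquad b(\deg P)\le\tilde r .
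\end{equation}
\end{lemma}

\begin{proof}
\emph{Reduction to polynomials.} The initial form of a series is its nonzero homogeneous part of lowest degree. A basis $(f_a)$ of $E$ adapted to the filtration by order of vanishing has linearly independent initial forms $p_a$. Let $l_a$ be their degrees. Choose $\tilde f_a,\tilde p_a,\tilde l_a$ for $\tilde E$ in the same way.

Form the matrix whose columns are the coefficient sequences of the series $h(\ip uv)f_a$ and $\tilde f_a$, with rows indexed by monomials $u^\nu$. The coefficient of $u^\nu$ in $h(\ip uv)f_a$ is a polynomial in $v$ of degree at most $|\nu|-l_a$. Its homogeneous part of that degree is the coefficient of $u^\nu$ in $h(\ip uv)p_a$. The same statements hold for $\tilde f_a$, with $h$ replaced by $1$.

Every maximal minor vanishes on a Zariski dense set, hence identically. Its homogeneous part of degree $\sum|\nu|-\sum l_a-\sum\tilde l_a$ is the corresponding minor for the series $h(\ip uv)p_a$ and $\tilde p_a$. These series are therefore linearly dependent for every $v$, also over the algebraic closure $\bar\K$. Writing $E_0,\tilde E_0$ for the spans of the initial forms, we obtain for every $v$ a relation
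\begin{equation}\label{eq:poly}
h(\ip uv)\,p(u)=\tilde p(u),\qquad 0\ne p\in E_0,\quad 0\ne\tilde p\in\tilde E_0 .
\end{equation}
Take $v=\bm e_1$ and a relation over $\K$, and compare the coefficients of a monomial in $u_2,\dots,u_d$ that occurs in $p$. This shows that $h$ is rational. Write $h=P/Q$ in lowest terms, with $Q(0)=1$ and $P(0)\ne0$.

\emph{The degree bound.} Work over $\bar\K$, and suppose that $q=\deg Q\ge1$. Let $\ell=\ip uv$ be a nonzero linear form. By \eqref{eq:poly} and B\'ezout's identity for $P,Q$, the polynomial $Q(\ell)$ divides $p$. The highest homogeneous part of $p$ is thus divisible by $\ell^q$, and has larger degree than the lowest part. Both parts belong to $E_0$. Let $E_+$ be the span of the $p_a$ whose degree is not minimal. Then $\dim E_+\le r-1$, and $E_+$ contains a nonzero multiple of $\ell^q$ for every $\ell\ne0$.

Inside the polynomials of degree at most $\max_al_a$, consider all subspaces of dimension $\dim E_+$ with this last property. They form a nonempty closed subset of a Grassmannian, invariant under linear changes of variables. Borel's fixed point theorem states that a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point \citep[Theorem 10.4]{Borel}. Hence one of these subspaces is invariant under all invertible triangular substitutions $u_j\mapsto\sum_{i\le j}t_{ij}u_i$.

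Invariance under diagonal substitutions implies that this subspace is spanned by monomials. Taking $\ell=u_d$, it contains a monomial $u_d^lu^\nu$ with $l\ge q$ and $\nu_d=0$. It then contains $(u_1+\dots+u_d)^lu^\nu$, and so all $\binom{d+l-1}l$ monomials of that polynomial. Thus $r\ge b(q)$. The argument for $P$ and $\tilde E_0$ is the same.
\end{proof}

To apply this lemma to approximate identities, we use fields of sequences in the manner of \citet{LR}. Fix positive numbers $\eta_k\to0$ and a free ultrafilter on the integers $k\ge1$. Inequalities between sequences are understood to hold on a member of the ultrafilter, and limits are taken along it. We use two scales.
\begin{itemize}
\item On the \emph{coarse} scale, a real sequence is \emph{moderate} if it is bounded and \emph{negligible} if it tends to zero.
\item On the \emph{fine} scale, $(x_k)$ is moderate if $|x_k|\le\eta_k^{-a}$ for every $a>0$, and negligible if $|x_k|\le\eta_k^a$ for some $a>0$.
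\end{itemize}
On either scale, the negligible sequences form an ideal in the ring of moderate ones. This ideal contains $(\eta_k)$, and contains $(|x_k|^a)$ whenever it contains $(x_k)$ and $a>0$. A moderate sequence that is not negligible has a moderate reciprocal. The quotient is therefore a field $\K\supset\R$. On the coarse scale $\K=\R$, and the class $[x_k]$ is the limit.

\begin{lemma}\label{le:transfer}
Let $h_k$ be a $(k,\eta_k)$-quotient of ranks $(r,\tilde r)$. Suppose that $\inf_kh_k(0)>0$ and that, for each $l\ge0$, the derivatives $h_k^{(l)}$ are uniformly bounded on $[-1,1]$. Then, on either scale, the series $h=\sum_l[h_k^{(l)}(0)/l!]\,m^l$ equals $P/Q$ for coprime $P,Q\in\K[m]$ satisfying \eqref{eq:degree}.
\end{lemma}

\begin{proof}
Consider the $\K$-vector space of sequences of functions on $\Ball$ with moderate supremum norm, modulo those with negligible supremum norm. The $j$-th columns of the kernels $A_k,\tilde A_k$ in \eqref{eq:quotient} define elements $\beta_j\ne0$ and $\tilde\beta_j$. Any $r+1$ of the $\beta_j$ are linearly dependent: for each $k$, normalize a real dependence to have largest coefficient one in absolute value. So the $\beta_j$ span at most $r$ dimensions, and likewise the $\tilde\beta_j$ span at most $\tilde r$.

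The set of all $y_j$ is Zariski dense. Among index sets $\mathcal J$ for which $\{y_j:j\in\mathcal J\}$ is Zariski dense, choose one that minimizes $s+\tilde s$, where $s$ and $\tilde s$ are the dimensions spanned by $(\beta_j)_{j\in\mathcal J}$ and $(\tilde\beta_j)_{j\in\mathcal J}$. Select a basis from each of these two families. Let $c_j\in\K^s$ and $\tilde c_j\in\K^{\tilde s}$ be the coordinates of $\beta_j$ and $\tilde\beta_j$, with representatives $c_{j,k}$ and $\tilde c_{j,k}$.

Take any $s+\tilde s$ indices in $\mathcal J$, and let $T_k(u)$ be the square matrix with rows
\[
\bigl(h_k(\ip u{y_j})\,c_{j,k},\ -\tilde c_{j,k}\bigr).
\]
By \eqref{eq:quotient}, it maps the vector of values at $u$ of the basis columns to a vector that is negligible uniformly in $u$. The first of these values is at least $\kappa$. Multiplication by the adjugate shows that $f_k=\det T_k$ is uniformly negligible on $\Ball$. Its derivatives of each order are uniformly moderate. Finite differences with a small step $a$ give
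\[
|\partial^\nu f_k(0)|\le C_\nu\Bigl(a^{-|\nu|}\sup_\Ball|f_k|+a\max_{|\nu'|=|\nu|+1}\sup_\Ball|\partial^{\nu'}f_k|\Bigr).
\]
Taking $a^{|\nu|+1}=\eta_k+\sup_\Ball|f_k|$ shows that each Taylor coefficient of $f_k$ is negligible.

Thus all maximal minors of the matrix over $\K[[u]]$ with rows $(h(\ip u{y_j})c_j,-\tilde c_j)$, $j\in\mathcal J$, vanish. As $\K[[u]]$ is an integral domain, there is a nonzero vector of series $(\alpha,\tilde\alpha)$ with
\[
h(\ip u{y_j})\ip{\alpha}{c_j}=\ip{\tilde\alpha}{\tilde c_j}\qquad(j\in\mathcal J).
\]
On the indices for which both sides vanish, either the $c_j$ or the $\tilde c_j$ lie in a proper subspace. By minimality these indices do not give a Zariski dense set, so the remaining indices do. Apply Lemma~\ref{le:algebra} to the spans of the components of $\alpha$ and $\tilde\alpha$.
\end{proof}

\begin{lemma}\label{le:discrete}
Let $F$ be discrete, let $g\ge0$, and let $Z,Z_g$ be finite on $\R$. If $h_g$ is rational near zero, then $g$ is constant $F$-almost everywhere.
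\end{lemma}

\begin{proof}
The identity $QZ_g=PZ$ extends to the complex plane, and $Z,Z_g$ are bounded on the imaginary axis. A finite signed measure whose Fourier transform $\varphi$ vanishes at infinity has no atoms, because its mass at $x$ is $\lim_{T\to\infty}(2T)^{-1}\int_{-T}^Te^{-\mathrm ixy}\varphi(y)\,dy$. If $\deg P>\deg Q$, then $Z(\mathrm iy)\to0$, which is impossible. Otherwise $P/Q$ has a finite limit $a$ at infinity, and $Z_{g-a}(\mathrm iy)\to0$. Hence $g=a$ at every atom.
\end{proof}

\section{Proof of Theorem~\ref{th:id}}

Put $g=\pi/\tilde\pi$. Equality of the observed laws gives $A_{ij}\,g\,P_{ij}=\tilde A_{ij}\tilde P_{ij}$. Thus $gF$ is proportional to an exponential tilt of $\tilde F$, so $Z_g$ is finite on $\R$, and
\begin{equation}\label{eq:exact}
A_{ij}h_g(m_{ij})=\tilde A_{ij}.
\end{equation}
It suffices to show that $h_g$ is constant. Uniqueness of Laplace transforms then makes $g$ constant, and $P_{ij}=\tilde P_{ij}$ follows.

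In cases 1 and 2, assign to each $u\in\Ball$ a row with $u_i$ close to $u$, and to each $y_j$ a column with factor close to $y_j$. By \eqref{eq:exact}, $h_g$ is a $(k,1/k)$-quotient for every $k$, with $\kappa=\inf A_{ij}$. Lemma~\ref{le:transfer} on the coarse scale gives $QZ_g=PZ$. In case 1, Lemma~\ref{le:discrete} finishes the proof. In case 2, \eqref{eq:degree} shows that $P,Q$ have degree at most one. They are real and coprime, and $Z,Z_g>0$ on $\R$, so neither has a real root. Both are therefore constant.

In case 3, suppose that the analytic function $\psi=\log h_g$ is not constant. Fix $u_0\ne0$ in the interior of $\Ball$. The vectors $\psi'(\ip{u_0}{v_j})v_j$ lie in no affine hyperplane. Otherwise $\psi'(\ip{u_0}v)\ip av$ would be constant on $\Ball$ for some $a\ne0$. It would vanish, by taking $v=0$, and this forces $\psi'\equiv0$. Choose $j_0,\dots,j_d$ for which these vectors are affinely independent. The map
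\[
\Psi(u)=\bigl(\psi(\ip u{v_{j_l}})-\psi(\ip u{v_{j_0}})\bigr)_{l=1}^d
\]
has invertible derivative at $u_0$, so $\Psi(\Ball)$ has positive measure. By \eqref{eq:exact}, however, $\Psi(u_i)$ is a fixed Lipschitz function of $(\xi_i,\tilde\xi_i)\in[0,1]^{2s}$. By density, $\Psi(\Ball)$ lies in the image of this cube, which is compact and has measure zero because $2s<d$. This is a contradiction. Sharpness was shown in Section~\ref{sec:examples}. \qed

\section{Proof of Lemma~\ref{le:stable}}

Write $h=h_g$. We have $\kappa\le h\le1/\kappa$ on $\R$, and each derivative of $h$ is bounded on $[-B^2,B^2]$ uniformly in $F,g$. We may therefore assume that $\eta$ is small.

\emph{Part 1.} If no $k$ and $C$ work, then for each $k$ there are $F_k,g_k$ such that $h_{g_k}$ is a $(k,\eta_k)$-quotient and $\osc(g_k)>k\eta_k$. Put $g_k^*=(g_k-\min g_k)/\osc(g_k)$. Then $h_{g_k^*}$ is a $(k,1/k)$-quotient of ranks $(r,2r)$, and $h_{g_k^*}(0)\ge\kappa$. Along the ultrafilter, $(F_k,g_k^*)$ converges to a pair $(F,g^*)$, where $F$ charges every point of $\mathcal X$ and $\osc(g^*)=1$. Lemma~\ref{le:transfer} on the coarse scale shows that $h_{g^*}$ is rational. This contradicts Lemma~\ref{le:discrete}.

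\emph{An extrapolation bound.} Suppose that $f$ is entire, $|f(z)|\le Ce^{C|z|}$, and $|f|\le\eta'$ on $[-1,1]$ for a small $\eta'>0$. Let $J$ be the largest integer with $J^J\le1/\eta'$, so that $1/J\asymp\Lambda(1/\eta')$. Then
\begin{equation}\label{eq:extrap}
\sup_{|z|\le R}|f(z)|\le(CR/J)^J\qquad(1\le R\le J).
\end{equation}
To see this, let $T$ be the Taylor polynomial of degree $J-1$. Cauchy's estimate on $|z|=2J$ gives $|f-T|\le(CR/J)^J$ for $|z|\le R$. In particular $|T|\le(C/J)^J$ on $[-1,1]$. Bernstein's growth inequality for polynomials gives $|T(z)|\le(3R)^J\sup_{[-1,1]}|T|$ for $|z|\le R$, and \eqref{eq:extrap} follows.

Apply this to $f=Z_g-aZ$ with $R=B^2+1$, and use Cauchy's estimate for $f'$. Since $h'=(f/Z)'$ and $\eta'>(J+1)^{-(J+1)}$, for any real $a$ we obtain
\begin{equation}\label{eq:flat}
\sup_{[-1,1]}|h-a|\le\eta'\quad\Longrightarrow\quad t(g)\le(C/J)^J\le C_\gamma(\eta')^\gamma\qquad(0<\gamma<1).
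\end{equation}

\emph{Part 2.} Fix $s\in[-1,1]$. Restrict the kernels to the rows $0,s\bm e_1,\dots,s\bm e_d$ and the columns $0,\bm e_1,\dots,\bm e_d$, both indexed by $0,\dots,d$. Then
\[
\tilde A=h(0)A+\{h(s)-h(0)\}\diag(0,A_{11},\dots,A_{dd})+O(\eta).
\]
Let $\mathsf S$ denote the Schur complement with respect to the $(0,0)$ entry. It lowers rank by one, and it is Lipschitz on bounded matrices whose $(0,0)$ entry is at least $\kappa^2/2$. Hence
\[
\mathsf S(\tilde A)-h(0)\mathsf S(A)=\{h(s)-h(0)\}\diag(A_{11},\dots,A_{dd})+O(\eta).
\]
The left side has rank at most $2r-2<d$. Comparing smallest singular values gives $\kappa|h(s)-h(0)|\le C\eta$. Now use \eqref{eq:flat}.

\emph{Approximation by a rational function.} For $d=1$, parts 3 and 4 follow from part 2. Let $d\ge2$ and $r\le d(d+1)/2$. We claim that for some $k$, whenever $\eta\le1/k$, there are real polynomials $P,Q$ with
\begin{equation}\label{eq:mobius}
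\sup_{[-1,1]}|Qh-P|\le\eta^{1/k}.
\end{equation}
Here the largest coefficient of $Q$ has absolute value one, both degrees are at most one, and both degrees are zero if $r\le d$.

If the claim fails, choose a counterexample $(h_k,\eta_k)$ for each $k$. Apply Lemma~\ref{le:transfer} on the fine scale, and take representatives $P_k,Q_k$ of the stated degrees with $Q_k(0)=1$. Each Taylor coefficient at zero of $\phi_k=Q_kh_k-P_k$ is negligible, and each derivative is uniformly moderate on $[-1,1]$. We show that $\phi_k$ is uniformly negligible on this interval.

The kernel $A_k(u,j)\phi_k(\ip u{y_j})$ is within a negligible $a_k>0$ of
\[
Q_k(\ip u{y_j})\tilde A_k(u,j)-P_k(\ip u{y_j})A_k(u,j),
\]
whose rank is at most $L=2r(d+1)$. As $d\ge2$, there are rational unit vectors $z_0,\dots,z_L$ and $\vartheta\in(0,1)$ with $|\ip{z_i}{z_j}|\le\vartheta$ for $i\ne j$. Restrict the displayed kernel to the rows $sz_i$ and columns $z_j$, where $|s|\le1$. The resulting matrix is singular, so it is not strictly diagonally dominant. Hence
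\[
\kappa|\phi_k(s)|-a_k\le L\Bigl(a_k+\sup_{|m|\le\vartheta|s|}|\phi_k(m)|\Bigr).
\]
Thus $\Phi_k(s)=a_k+\sup_{|m|\le s}|\phi_k(m)|$ satisfies $\Phi_k(s)\le C\Phi_k(\vartheta s)$. Iteration gives $\Phi_k(1)\le Cs^{-l}\Phi_k(s)$ for $0<s\le1$ and a fixed integer $l$. Taylor's theorem gives $\Phi_k(s)\le a_k'+b_ks^{l+1}$, with $a_k'>0$ negligible and $b_k$ moderate. Taking $s^{l+1}=a_k'$ shows that $\Phi_k(1)$ is negligible.

Consequently $\Phi_k(1)\le\eta_k^{a}$ for some $a>0$ and infinitely many $k$. Dividing $P_k,Q_k$ by the largest absolute coefficient of $Q_k$, which is at least one, contradicts the choice of the counterexamples. The claim is proved.

\emph{Part 3} follows from \eqref{eq:mobius} and \eqref{eq:flat}.

\emph{Part 4.} Write $P=p_0+p_1m$ and $Q=q_0+q_1m$. All four coefficients are bounded. Apply \eqref{eq:extrap} to $f=QZ_g-PZ$ with $\eta'=C\eta^{1/k}$ and $R=c_1J$. If $c_1$ is small, then $|f|\le e^{-2J}$ on $|z|\le R$ and $Z\ge e^{-BR}\ge e^{-J}$ on $[-R,R]$. Hence $\phi=Qh-P=f/Z$ satisfies $|\phi|\le e^{-J}$ on $[-R,R]$ and $|\phi'|\le Ce^{-J}$ on $[-B^2,B^2]$. On the latter interval,
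\[
Q^2h'=p_1q_0-p_0q_1+Q\phi'-q_1\phi=p_1q_0-p_0q_1+O(e^{-J}).
\]

Suppose first that $|q_1|\le1/R$. Then $|q_0|=1$, and $|Q|\ge1/2$ on $[-B^2,B^2]$. Since $h(R)\le1/\kappa$, we have $|P(R)|\le C$, so $|p_1|\le C/R$. This gives $t(g)\le C/R$.

Suppose next that $|q_1|>1/R$. The root $m_0$ of $Q$ lies in $[-R,R]$, and
\[
|p_1q_0-p_0q_1|=|q_1P(m_0)|\le e^{-J}.
\]
Thus $|h'(m)|\le CR^4e^{-J}$ at the points of $[-B^2,B^2]$ with $|m-m_0|\ge1/R$. Since $h''$ is bounded, again $t(g)\le C/R$. In both cases $1/R\le C\Lambda(1/\eta)$. \qed

\section{The Pilot Estimator and the Groups}

From now on (a)--(c) and \eqref{eq:size} hold. Taking $C_0$ large makes $\epsilon$ smaller than any required constant.

\begin{lemma}\label{le:pilot}
Given the factors and $\bm A$, with probability at least $1-C\bar n^{-2}$ there is a scalar $a$ such that $D_{ij}=\hat m_{ij}-m_{ij}-a$ satisfies
\[
\|\bm D\|_F^2\le Cn_1n_2\epsilon^2,\qquad\sum_{\omega\in\Omega}D_\omega^2\le CN\epsilon^2 .
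\]
The same holds for the pilots computed on the two blocks.
\end{lemma}

\begin{proof}
We use the following consequence of \citet[Corollary 3.12 and Remark 3.13]{BvH}. If an $n_1\times n_2$ matrix has independent centered entries bounded by $C$, with variance sums at most $\sigma^2$ in every row and column, then its norm is at most $C(\sigma+\sqrt{\log\bar n})$ with probability at least $1-\bar n^{-2}$.

Put $\lambda_0=\sqrt{\rho\bar n}$. Each probabilistic assertion below fails with probability at most $C\bar n^{-2}$. Since $\kappa^2\rho\le\E W_{ij}\le\rho$, we have $\|\bm W-\E\bm W\|\le C\lambda_0$. By Chernoff's bound, $|\Omega|\asymp N$ and every row and column has at most $C\lambda_0^2$ observations. Given $\bm W$, the observed values are independent, with laws proportional to $e^{xm_\omega}\pi(x)F(dx)$. Each has variance at least $c$. By the bounded differences inequality, their empirical variance is also at least $c$.

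\emph{The gradient.} Let $\chi(x,m)=-x/(1+e^{xm})$ and
\[
\hat\chi(x,m)=|\Omega|^{-1}\sum_{\omega'\in\Omega}\chi(x-X_{\omega'},m-m_{\omega'}),\qquad\bar\chi(x,m)=\E[\hat\chi(x,m)\mid\bm W].
\]
At the true matrix, $\nabla\mathcal L$ has entries $W_\omega\hat\chi(X_\omega,m_\omega)$. Hoeffding's inequality on a grid of mesh $1/\bar n$ gives $|\hat\chi-\bar\chi|\le C\sqrt{\log\bar n/|\Omega|}$ for all $|x|\le B$ and $|m|\le B^2$. Replacing $\hat\chi$ by $\bar\chi$ thus changes the gradient by at most $C\sqrt{\log\bar n}$ in Frobenius norm. The function
\[
\chi(x-x',m-m')\,e^{xm+x'm'}=-\frac{x-x'}{e^{-xm-x'm'}+e^{-xm'-x'm}}
\]
is antisymmetric in $(x,x')$. So the variables $\bar\chi(X_\omega,m_\omega)$ are centered and independent given $\bm W$, and $\|\nabla\mathcal L(\bm M)\|\le C\lambda_0$.

\emph{Curvature.} Let $\bm M^\circ$ be $\bm M$ minus its mean. It is feasible, has rank at most $d+1$, and has the same loss and gradient as $\bm M$. Put $\bm\Delta=\hat{\bm M}-\bm M^\circ$, and let $\bm D$ be $\bm\Delta$ minus its mean over $\Omega$. As $\bm\Delta$ has mean zero,
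\[
\|\bm\Delta\|_F\le\|\bm D\|_F,\qquad\|\bm D\|_\star\le\|\bm\Delta\|_\star+\|\bm D\|_F,\qquad\|\bm D\|_{\max}\le8B^2 .
\]
For a centered random pair $(X,D)$ with an independent copy $(X',D')$,
\[
\E(X-X')^2(D-D')^2=2\E X^2D^2+2\E X^2\,\E D^2+4(\E XD)^2\ge2\E X^2\,\E D^2 .
\]
Apply this to the empirical law on $\Omega$, after centering $X$. The logistic loss has second derivative at least $c$ on the relevant range. Hence the first-order Taylor remainder of $\mathcal L$ from $\bm M^\circ$ to $\hat{\bm M}$ is at least $cq$, where $q=\sum_\Omega D_\omega^2$.

Decomposing $\bm\Delta$ along the singular spaces of $\bm M^\circ$, as in \citet{NW}, gives
\[
\|\bm M^\circ\|_\star-\|\hat{\bm M}\|_\star\le2\sqrt{2(d+1)}\,\|\bm\Delta\|_F-\|\bm\Delta\|_\star .
\]
Optimality up to an additive error of one therefore implies
\[
cq\le C\lambda\|\bm D\|_F-(\lambda-C\lambda_0)\|\bm\Delta\|_\star+1 .
\]
The entrywise product satisfies $\|\bm D\circ\bm D\|_\star\le\|\bm D\|_{\max}\|\bm D\|_\star$. Pairing it with $\bm W-\E\bm W$ gives
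\[
\kappa^2\rho\|\bm D\|_F^2\le q+C\lambda_0(\|\bm\Delta\|_\star+\|\bm D\|_F).
\]
For large $C_1$ these inequalities yield $q+\rho\|\bm D\|_F^2\le C\lambda_0\|\bm D\|_F+C$. Both terms on the left are then at most $C\lambda_0^2/\rho=C\bar n=CN\epsilon^2$.
\end{proof}

\begin{lemma}\label{le:groups}
Let $C/n\le\theta\le c$ and $\tau=\theta^{1/d}+\epsilon/\sqrt\theta$. With probability at least $1-C\bar n^{-2}-C\theta^{-1}e^{-c\theta n}$, for all $u,v\in\Ball$ there are groups $G(u),H(v)$ with
\[
\frac1{|G(u)|}\sum_{i\in G(u)}|u_i-u|\le C\tau,\qquad\frac1{|H(v)|}\sum_{j\in H(v)}|v_j-v|\le C\tau .
\]
The constants do not depend on $\theta$.
\end{lemma}

\begin{proof}
We treat rows. Put $s=\lceil\theta|I_1|\rceil$. With the stated probability, Lemma~\ref{le:pilot} holds on $I_1\times I_2'$, together with two consequences of Assumption (a). First, by Hoeffding's inequality, the empirical second moment matrix of $(v_j)_{j\in I_2'}$ has least eigenvalue at least $c$. Second, by Chernoff's bound on a $\theta^{1/d}$-net, every ball of radius $C\theta^{1/d}$ centered in $\Ball$ contains at least $2s$ of the $u_i$, $i\in I_1$.

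Let $a_i$ be the root mean square of row $i$ of the block error $\bm D$. The average of $a_i^2$ is at most $C\epsilon^2$. The fitted distance between rows $i,i'$ lies between $c|u_i-u_{i'}|-a_i-a_{i'}$ and $B|u_i-u_{i'}|+a_i+a_{i'}$.

At most $s$ rows have $a_i>C\epsilon/\sqrt\theta$. Given $u$, there are thus $s$ rows with $|u_i-u|+a_i\le C\tau$. For one such row $i$, the radius of $G_i$ is at most $C\tau$. Some kept group $G(u)$ meets $G_i$ and has no larger radius. Its members $i'$ are within fitted distance $C\tau$ of $i$, so $|u_{i'}-u|\le C(\tau+a_{i'})$. By the Cauchy--Schwarz inequality, the average of $a_{i'}$ over any $s$ rows is at most $C\epsilon/\sqrt\theta$.
\end{proof}

\section{Upper Bounds in Theorems~\ref{th:ratings} and~\ref{th:general}}

We have $n\ge\epsilon^{-2}$ and $N\ge\epsilon^{-4}$. The set $\mathcal W$ is a cube of dimension $K\le C\epsilon^{-5/4}$, and $K=|\mathcal X|$ for ratings. The absolute value of a linear function on $\mathcal W$ is maximal at one of its $2^K$ vertices. Since $|\hat\mu_{ij}|\le B$, events of probability $C\epsilon^2$ can be discarded when we bound the risk of $\hat{\bm\mu}$. These include the exceptional events of Lemmas~\ref{le:pilot} and~\ref{le:groups}.

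\emph{From weights to means.} Condition on the factors and $\bm A$. For $l=0,1$, the statistic
\[
N^{-1}\sum_{\omega\in\Omega}X_\omega^l\,w(X_\omega)\,e^{X_\omega(m-m_\omega)}
\]
has mean $aZ^{(l)}_{w\pi}(m)$, where $a=(n_1n_2)^{-1}\sum_{i,j}A_{ij}/Z(m_{ij})\asymp1$. It is Lipschitz in $m$ with constant $C|\Omega|/N$. Apply Bernstein's inequality at the vertices of $\mathcal W$ and on an $\epsilon$-grid of $|m|\le B^2$. The deviation is then uniformly at most $C\epsilon$, except with probability $C2^K\epsilon^{-1}e^{-cN\epsilon^2}\le C\epsilon^2$.

Replacing $m_{ij}-m_\omega$ by $\hat m_{ij}-\hat m_\omega$ changes each statistic by at most $C(|D_{ij}|+\epsilon)$, by Lemma~\ref{le:pilot}. Taking ratios and using \eqref{eq:key}, we obtain
\begin{equation}\label{eq:weightmean}
|\hat\mu_{ij}(w)-\mu_{ij}|\le C\{|D_{ij}|+\epsilon+t(w\pi)\}\qquad\text{for all }i,j\text{ and }w\in\mathcal W.
\end{equation}

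\emph{The table.} Condition also on the two blocks used to form the groups. Let $\bar Y_{GH}(w)$ be the conditional mean of $Y_{GH}(w)$. By \eqref{eq:key}, it is the average of $A_{ij}h_{w\pi}(m_{ij})$ over $G\times H$. Put $\zeta=\max_{G,H}\sup_{w\in\mathcal W}|Y_{GH}(w)-\bar Y_{GH}(w)|$. Bernstein's inequality gives
\begin{equation}\label{eq:zeta}
\Pp(\zeta>x)\le2^{K+1}\theta^{-2}\exp\{-c\theta^2N(x^2\wedge x)\}.
\end{equation}
The table $\bar{\bm A}$ of block averages of $\bm A$ has rank at most $r$ and entries in $[\kappa,1]$. By Lemma~\ref{le:groups},
\begin{equation}\label{eq:table}
|Y_{G(u)H(v)}(w)-\bar A_{G(u)H(v)}\,h_{w\pi}(\ip uv)|\le\zeta+C\tau\,t(w\pi)\qquad(u,v\in\Ball).
\end{equation}
The grouping error is proportional to $t(w\pi)$, which will allow us to absorb it. Below, Lemma~\ref{le:stable} is applied with the kernel $A(u,j)=\bar A_{G(u)H(y_j)}$.

\emph{Ratings.} Comparison with a grid point nearest to $1/\pi$ gives
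\[
\sigma_{r+1}(\bm Y(\hat w))\le\theta^{-1}(\zeta+N^{-1/2}).
\]
So $\bm Y(\hat w)$ is within this distance, entrywise, of a matrix of rank at most $r$. Put $g=\hat w\pi$. Since $h_g'$ is linear in $g$ and vanishes for constant $g$, we have $t(g)\le C\osc(g)$. By \eqref{eq:table} and part 1 of Lemma~\ref{le:stable},
\[
\osc(g)\le C\theta^{-1}(\zeta+N^{-1/2})+C\tau\osc(g),
\]
with $C$ independent of $\theta$. Choose $\theta$ small, and then $C_0$ large, so that $C\tau\le1/2$. Then $\osc(g)\le C(\zeta+N^{-1/2})$, and \eqref{eq:zeta} gives $\E\zeta^2\le C/N$. With \eqref{eq:weightmean} and Lemma~\ref{le:pilot}, this proves the first bound of Theorem~\ref{th:ratings}.

For the second bound, the error in each ratio is at most $\osc(g)/\kappa\le\kappa^{-2}$. The bound on $\osc(g)$ used only the event of Lemma~\ref{le:groups}. For constant $\theta$, this event fails with probability at most $C\bar n^{-2}\le C/N$, by \eqref{eq:size}.

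\emph{General outcomes.} Now $\theta^2N\delta^2\ge\epsilon^{-13/10}$, so \eqref{eq:zeta} gives $\zeta\le\delta$ except with probability $C\epsilon^2$. On each interval $T$ of the partition, put $w^*=F(T)/\int_T\pi\,dF$, or $w^*=1$ if $F(T)=0$. Then $w^*\in\mathcal W$, and $w^*\pi-1$ has $F$-integral zero on each interval. It follows that
\[
|h_{w^*\pi}-1|+|h'_{w^*\pi}|\le C\delta\quad\text{on }[-B^2,B^2].
\]
Hence $\|\bm Y(w^*)-\bar{\bm A}\|_\infty\le C\delta$, and $w^*$ belongs to every $\mathcal F(\bm H)$ if $C_2$ is large. With $\bm H^*=(H(y_1),\dots,H(y_k))$, we obtain
\[
\min_{w\in\mathcal F(\bm H^*)}\hat\mu_{ij}(w)\le\hat\mu_{ij}\le\hat\mu_{ij}(w^*).
\]
By \eqref{eq:weightmean}, it remains to bound $t=t(w\pi)$ for $w\in\mathcal F(\bm H^*)$.

Take $\tilde A(u,\cdot)=\Pi Y_{G(u)\bm H^*}(w)$, with $\Pi$ from \eqref{eq:feasible}. By \eqref{eq:table}, $h_{w\pi}$ is a $(k,C(\delta+\tau t))$-quotient of ranks $(r,r)$. Here $\tau\le2\epsilon^\alpha$ with $\alpha=1/(10d)$. Since $t\le C$, parts 3 and 4 of Lemma~\ref{le:stable} give $t\le C\epsilon^c$ if $r\le d$, and $t\le C\Lambda(\rho n)$ if $r\le d(d+1)/2$.

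Finally, let $2r\le d+1$ and suppose that $t\ge\epsilon$. Then $\delta+\tau t\le3t\epsilon^\alpha$. Part 2 with $\gamma=1/(1+\alpha)$ gives $t^{1+\alpha}\le Ct\epsilon^\alpha$, that is, $t\le C\epsilon$. Squaring and averaging \eqref{eq:weightmean} proves the three upper bounds. \qed

\section{Lower Bounds in Theorems~\ref{th:ratings} and~\ref{th:general}}

Throughout, the factors are uniform on $\Ball$. We use Le Cam's two-point bound: if two laws are within total variation distance $1/2$, then the sum of the two squared-error risks is at least a constant times the squared distance between the targets.

\emph{The rate $1/(\rho n)$.} By symmetry assume $n=n_2$. Fix an admissible $F$, and take $A_{ij}=1$ and $\pi=1/2$. For the estimation of row $i$, reveal all factors except $u_i$. Compare $u_i=u$ with $u_i=u+a\epsilon\bm e_1$, where $|u|\le1/2$ and $a$ is a small constant. On $[-1,1]$ we have $c\le(\log Z)''\le C$. The Kullback--Leibler divergence is therefore at most $C\rho n_2a^2\epsilon^2=Ca^2$, and the squared distance between the two rows of means is at least $ca^2\epsilon^2\sum_j\ip{\bm e_1}{v_j}^2$. The prior density is the same at the two points. Integrating the two-point bound over $u$ and the other factors, and summing over $i$, gives mean squared error at least $c\epsilon^2$.

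\emph{The rate $1/N$.} In the same model under (d), reveal all factors and increase one value of $\pi$ by $aN^{-1/2}$. The divergence is at most $C\rho a^2/N$ per cell, hence at most $Ca^2$ in total. A ratio $\pi(x)/\pi(x')$ changes by $2aN^{-1/2}$.

\emph{The logarithmic rate.} We use moment matching, as in \citet{CL}, to make $h_g$ almost linear. For an integer $J\ge2$, let $F$ have density $f\propto\exp\{-4J(|x|-1)_+\}$ on $[-2,2]$. With $L_l$ the Legendre polynomials, put
\[
p(x)=\sum_{l<J}(l+\tfrac12)\{L_l(2)-L_l(-2)\}L_l(x).
\]
Orthogonality gives $\int_{-1}^1pq\,dx=q(2)-q(-2)$ for each polynomial $q$ of degree below $J$. Since $|L_l|\le1$ on $[-1,1]$ and $|L_l(\pm2)|\le4^l$, we have $|p|\le J^24^J\le e^{4J}$ on $[-1,1]$. Let $s=1/(8J)$ and
\[
g=1-s\,f'/f+s\,e^{-4J}p\,\bm 1_{[-1,1]}.
\]
The two perturbations live on disjoint sets, so $1/2\le g\le3/2$. Integration by parts gives
\[
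Z_g(m)-(1+sm)Z(m)=s\,f(2)\Bigl\{\int_{-1}^1p(x)e^{xm}dx-e^{2m}+e^{-2m}\Bigr\}.
\]
The Taylor coefficients of the right side vanish below order $J$, so in particular $gF$ is a probability measure. The coefficient of order $l$ is at most $C2^l/l!$, because $f(2)\le e^{-4J}$. Choose the least $J$ with $2^J/(J-1)!\le N^{-2}$. Then $s\asymp\Lambda(N)$, and
\[
|h_g(m)-1-sm|+|h_g'(m)-s|\le CN^{-2}\qquad(|m|\le1).
\]

Compare two models with the same factors, which we reveal:
\[
F,\quad\pi=\frac g2,\quad A_{ij}=\frac12,\qquad\text{and}\qquad
\tilde F=gF,\quad\tilde\pi=\frac12,\quad\tilde A_{ij}=\frac{1+sm_{ij}}2 .
\]
Both base measures have variance at least $1/6$, and both models satisfy (a)--(c) when $r\ge d+1$. An observed value has the same conditional law in the two models. The probabilities of observing a cell differ by at most $C\rho N^{-2}$. Hence the total variation distance between the data laws is at most $C/N$. By \eqref{eq:key}, every mean differs by $h_g'(m_{ij})/h_g(m_{ij})\ge s/3$. Thus $\mathfrak R\ge c\Lambda(N)^2$.

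Part 4 of Theorem~\ref{th:general} was proved by DGP3. \qed

\begin{thebibliography}{99}\small
\bibitem[A et al.(2025)]{Source} A, Y., Zhang, G., Zeng, Y. and Zhang, B. (2025). Computational efficient and minimax optimal nonignorable matrix completion. arXiv:2504.04016.
\bibitem[Agarwal et al.(2026)]{Agarwal} Agarwal, A., Dahleh, M., Shah, D. and Shen, D. (2026). Synthetic nearest neighbors: extending synthetic controls for matrix completion with missing not at random data. arXiv:2609.13586.
\bibitem[Al Helal and Lebl(2025)]{AL} Al Helal, A. and Lebl, J. (2025). Hermitian rank in ideal powers. arXiv:2503.05976.
\bibitem[Bandeira and van Handel(2016)]{BvH} Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44.
\bibitem[Bhattacharya and Chatterjee(2022)]{BC} Bhattacharya, S. and Chatterjee, S. (2022). Matrix completion with data-dependent missingness probabilities. \emph{IEEE Trans. Inform. Theory} 68.
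\bibitem[Borel(1991)]{Borel} Borel, A. (1991). \emph{Linear Algebraic Groups}, 2nd ed. Springer.
\bibitem[Cai and Low(2011)]{CL} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.
\bibitem[Chen et al.(2026)]{Chen} Chen, X., Niu, X., Xu, G. and Zhu, J. (2026). Noisy matrix completion under informative missingness. arXiv:2610.04859.
\bibitem[D'Angelo and Lebl(2012)]{DL} D'Angelo, J. P. and Lebl, J. (2012). Pfister's theorem fails in the Hermitian case. \emph{Proc. Amer. Math. Soc.} 140.
\bibitem[d'Haultfoeuille(2010)]{DH} d'Haultfoeuille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{J. Econometrics} 154.
\bibitem[Hern\'andez-Lobato et al.(2014)]{HL} Hern\'andez-Lobato, J. M., Houlsby, N. and Ghahramani, Z. (2014). Probabilistic matrix factorization with non-random missing data. \emph{ICML}.
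\bibitem[Huang(1999)]{Huang} Huang, X. (1999). On a linearity problem for proper holomorphic maps between balls in complex spaces of different dimensions. \emph{J. Differential Geom.} 51.
\bibitem[Jedra et al.(2023)]{Jedra} Jedra, Y., Mann, S., Park, C. and Shah, D. (2023). Exploiting observation bias to improve matrix completion. arXiv:2306.04775.
\bibitem[Jin et al.(2022)]{Jin} Jin, H., Ma, Y. and Jiang, F. (2022). Matrix completion with covariate information and informative missingness. \emph{J. Mach. Learn. Res.} 23.
\bibitem[Klopp(2014)]{Klopp} Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. \emph{Bernoulli} 20.
\bibitem[Li et al.(2024)]{Li} Li, J., Wang, J., Wong, R. K. W. and Chan, K. C. G. (2024). A pairwise pseudo-likelihood approach for matrix completion with informative missingness. \emph{NeurIPS}.
\bibitem[Liang and Qin(2000)]{LQ} Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \emph{J. R. Stat. Soc. B} 62.
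\bibitem[Lightstone and Robinson(1975)]{LR} Lightstone, A. H. and Robinson, A. (1975). \emph{Nonarchimedean Fields and Asymptotic Expansions}. North-Holland.
\bibitem[Ma and Chen(2019)]{MaChen} Ma, W. and Chen, G. H. (2019). Missing not at random in matrix completion: the effectiveness of estimating missingness probabilities under a low nuclear norm assumption. \emph{NeurIPS}.
\bibitem[Mao et al.(2021)]{Mao} Mao, X., Wong, R. K. W. and Chen, S. X. (2021). Matrix completion under low-rank missing mechanism. \emph{Statist. Sinica} 31.
\bibitem[Marlin and Zemel(2009)]{Marlin} Marlin, B. M. and Zemel, R. S. (2009). Collaborative prediction and ranking with non-random missing data. \emph{RecSys}.
\bibitem[Negahban and Wainwright(2012)]{NW} Negahban, S. and Wainwright, M. J. (2012). Restricted strong convexity and weighted matrix completion: optimal bounds with noise. \emph{J. Mach. Learn. Res.} 13.
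\bibitem[Schnabel et al.(2016)]{Schnabel} Schnabel, T., Swaminathan, A., Singh, A., Chandak, N. and Joachims, T. (2016). Recommendations as treatments: debiasing learning and evaluation. \emph{ICML}.
\bibitem[Sportisse et al.(2020)]{Sportisse} Sportisse, A., Boyer, C. and Josse, J. (2020). Estimation and imputation in probabilistic principal component analysis with missing not at random data. \emph{NeurIPS}.
\bibitem[Umehara(1988)]{Umehara} Umehara, M. (1988). Diastases and real analytic functions on complex manifolds. \emph{J. Math. Soc. Japan} 40.
\bibitem[Wang et al.(2014)]{WSK} Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. \emph{Statist. Sinica} 24.
\bibitem[Zhang et al.(2017)]{ZLZ} Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika} 104.
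\end{thebibliography}
\end{document}
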